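# A Short Convergence Proof for the Non-smooth M-estimator of Maximum Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the convergence theorem of Le et al. for their ADMM-based maximum consensus estimator. For closed convex inlier sets and every sufficiently large fixed penalty, the whole primal-dual sequence converges to a stationary point of the augmented Lagrangian at which all copies of the model agree. One penalty threshold serves any given bounded set of starting points. The proof applies a single distance inequality twice and uses only basic properties of projections onto convex sets. Two examples show that the threshold cannot be independent of the starting point, that the limit need not be attained in finitely many steps, and that the monotonicity of the Lagrangian, on which the original argument rests, can fail for all large penalties.

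## 1 Introduction

Maximum consensus asks for a model that agrees with as many measurements as possible. It is a standard criterion for robust geometric fitting, and is usually optimized by random sampling [6]. Le et al. [9] proposed a deterministic alternative called AMES. It treats the number of outliers as an M-estimation objective with a 0–1 loss and applies the Alternating Direction Method of Multipliers (ADMM). Their main theorem [9, Theorem 1] states that, for a sufficiently large penalty, the differences between successive estimates tend to zero and the iterates converge to a feasible stationary point of the augmented Lagrangian.

The argument outlined in [9] is that the Lagrangian is non-increasing and bounded below. Such an argument must control the increase caused by each multiplier update, and must then pass from convergence of values to convergence of iterates. The discontinuous loss makes both steps difficult, and the claimed monotonicity is in fact false (Sec. 4.1).

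**Contributions** We prove the theorem by tracking a distance instead of the Lagrangian. The proof has three steps.

1. For a large penalty, the first iterate is close to the starting model, and a weighted distance to that model never increases afterwards.
2. The steps therefore tend to zero. Switching between inlier and outlier requires a jump of fixed size, so switching stops.
3. The same distance, now measured from a cluster point, decreases to zero.

Secs. 3.2 and 3.3 contain the whole argument. It needs no descent estimate or lower bound for the Lagrangian, no Kurdyka–Łojasiewicz inequality, no constraint qualification and no convergence theorem for convex ADMM. The penalty threshold depends on a bound for the starting point, which is unavoidable (Sec. 4.2).

**Related work** The only earlier argument for this theorem that we know is that of [9]. We compare with the outline printed there, whose details are deferred to a supplement. A related algorithm is analysed along the same lines in [8]. General descent proofs for non-convex ADMM control the multipliers through a smooth term [7, 12]. Lin et al. [10] allow both blocks to be non-smooth, under Lipschitz, prox-regularity and subtransversality assumptions.

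Our tools come from the convex theory. After a change of variables, the iteration is Spingarn's method [11] with two relaxation parameters, as studied by Evens et al. [5]. Our distance inequality is a version of their Lemma 3.7 and a relative of the Lyapunov estimate in [3, Appendix A]. Re-centring it at a cluster point is the classical Fejér argument [1, Ch. 5].

The closest non-convex results are the local convergence theorems of Bauschke and Noll [2] for unions of convex sets and of Dao and Tam [4] for minima of convex functions. From them we take the idea of working in a ball that avoids the irrelevant convex pieces. We add two observations: a large penalty puts the iteration in such a ball automatically, and the jump of the loss removes the need to analyse persistent switching between pieces.

## 2 Preliminaries

### 2.1 Maximum consensus

We are given a threshold $\varepsilon$ and $N$ residuals

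$$f_i(\theta)=\frac{\|\mathbf a_i\theta+\mathbf b_i\|}{\mathbf c_i^T\theta+d_i},\qquad \theta\in\mathbb R^n,\quad \mathbf c_i^T\theta+d_i>0. \tag{1}$$

All norms are Euclidean. Measurement $i$ is an inlier when the denominator is positive and $f_i(\theta)\le\varepsilon$. Multiplying through by the denominator shows that these $\theta$ form a convex set. Let $C_i$ be its closure, and let $g_i$ equal $0$ on $C_i$ and $1$ elsewhere. This is the loss $\Phi(f_i(\cdot))$ of [9], and the problem is to minimize $\sum_i g_i(\theta)$.

Taking the closure only adds points where (1) reads $0/0$. It makes $g_i$ lower semicontinuous, so that the subproblems below have minimizers. A remark in Sec. 3.3 covers the opposite convention. From now on, we use only that each $C_i$ is closed and convex.

### 2.2 Projections

The projection $P_K$ onto a non-empty closed convex set $K$ is continuous, and

$$x=P_K(z)\quad\Longrightarrow\quad\langle z-x,\;x-y\rangle\ge0\quad\text{for all }y\in K. \tag{2}$$

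## 3 ADMM for consensus maximization

AMES gives each measurement its own copy $\theta_i$ of the model, constrained by $\theta_i=\theta$. With a fixed regularization parameter $\mu\ge0$, a penalty $\rho>\mu$ and scaled multipliers $\lambda_i$, the augmented Lagrangian is

$$\mathcal L_\rho=\sum_{i=1}^N\Big(g_i(\theta_i)-\mu\|\theta_i\|^2+\mu\|\theta\|^2+\rho\|\theta_i-\theta+\lambda_i\|^2-\rho\|\lambda_i\|^2\Big). \tag{3}$$

We call a point *stationary* if the gradient of $\mathcal L_\rho$ in the multipliers vanishes and each of $\theta_1,\dots,\theta_N,\theta$ globally minimizes $\mathcal L_\rho$ with the other variables fixed.

This implies the usual condition $0\in\partial\mathcal L_\rho$, for both the Fréchet and the limiting subdifferential. Indeed, the blocks interact only through bilinear terms, so a joint perturbation $h$ of such a point lowers $\mathcal L_\rho$ by at most $O(\|h\|^2)$.

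### 3.1 ADMM update

From a starting point $(\theta^0,\{\lambda_i^0\})$, the iteration [9, (9)–(11)] is

$$\{\theta_i^{t+1}\}\in\arg\min_{\{\theta_i\}}\ \mathcal L_\rho(\{\theta_i\},\theta^t,\{\lambda_i^t\}), \tag{4}$$

$$\theta^{t+1}=\arg\min_{\theta}\ \mathcal L_\rho(\{\theta_i^{t+1}\},\theta,\{\lambda_i^t\}), \tag{5}$$

$$\lambda_i^{t+1}=\lambda_i^t+\theta_i^{t+1}-\theta^{t+1}. \tag{6}$$

Problem (4) separates over $i$, so the order in which the copies are updated is immaterial. AMES starts from $\lambda_i^0=0$, but we allow any initial multipliers.

### 3.2 Detailed update steps

Define

$$\alpha=\frac{\rho}{\rho+\mu},\qquad\beta=\frac{\rho}{\rho-\mu},\qquad r=\frac1{\sqrt{\rho-\mu}}, \tag{7}$$

$$v_i^t=\frac{\rho\lambda_i^t-\mu\theta^t}{\rho-\mu},\qquad z_i^t=\theta^t-v_i^t=\beta(\theta^t-\lambda_i^t),\qquad e_i^t=\theta_i^{t+1}-\theta^t, \tag{8}$$

and let $\bar e^t=\frac1N\sum_i e_i^t$.

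#### 3.2.1 $\theta_i$ update

Completing the square in (4) shows that $\theta_i^{t+1}$ minimizes

$$x\mapsto g_i(x)+\|x-z_i^t\|^2/r^2. \tag{9}$$

The value at $x=z_i^t$ is at most $1$, so $\|\theta_i^{t+1}-z_i^t\|\le r$. A minimizer in $C_i$ must be the point of $C_i$ nearest to $z_i^t$. A minimizer outside $C_i$ must be $z_i^t$ itself, with value $1$, and then no point of $C_i$ is closer to it than $r$. Thus one of two cases occurs:

- **Inlier:** $\theta_i^{t+1}=P_{C_i}(z_i^t)$.
- **Outlier:** $\theta_i^{t+1}=z_i^t$ and $\operatorname{dist}(\theta_i^{t+1},C_i)\ge r$.

#### 3.2.2 $\theta$ and $\lambda_i$ updates

The optimality condition for (5) is $N\mu\theta^{t+1}=\rho\sum_i(\theta_i^{t+1}-\theta^{t+1}+\lambda_i^t)$, that is,

$$\theta^{t+1}=\frac{\alpha}{N}\sum_i(\theta_i^{t+1}+\lambda_i^t). \tag{10}$$

(The closed form in [9, (15)–(16)] has a sign misprint, giving $\rho-\mu$ for $\rho+\mu$. The theorem there is stated for the minimization (5).)

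By (6), the optimality condition also says that $N\mu\theta^{t+1}=\rho\sum_i\lambda_i^{t+1}$. Hence, for $t\ge1$,

$$\sum_i v_i^t=0,\qquad\theta^{t+1}=\theta^t+\alpha\bar e^t,\qquad v_i^{t+1}=v_i^t+\beta(e_i^t-\bar e^t). \tag{11}$$

The second identity is (10) with $\sum_i\lambda_i^t=N\mu\theta^t/\rho$. The third follows from the second, because (6) gives $(\rho-\mu)(v_i^{t+1}-v_i^t)=\rho e_i^t-(\rho+\mu)(\theta^{t+1}-\theta^t)$.

### 3.3 Convergence

**Theorem 1** *Let $C_1,\dots,C_N\subseteq\mathbb R^n$ be closed and convex, let $\mu\ge0$, and let $B$ be a bounded set of starting points. There is a $\rho_*$ such that the following holds for every fixed $\rho\ge\rho_*$, every start in $B$ and every choice of minimizers in (4). The iterates (4)–(6) converge to a stationary point $(\{\theta_i^*\},\theta^*,\{\lambda_i^*\})$ of (3), and*

$$\theta_1^*=\dots=\theta_N^*=\theta^*.$$

*In particular, $\|\theta^t-\theta^{t-1}\|\to0$, so for every $\delta>0$ the stopping test $\|\theta^t-\theta^{t-1}\|\le\delta$ is met after finitely many steps.*

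**Proof** Take $\rho>2\mu$, so that $\alpha\le\beta<2$. For a point $p$ and vectors $w_i$ with $\sum_iw_i=0$, put

$$E_t(p,w)=\frac N\alpha\|\theta^t-p\|^2+\frac1\beta\sum_i\|v_i^t-w_i\|^2. \tag{12}$$

*The distance inequality.* We claim that if $t\ge1$ and

$$\langle z_i^t-\theta_i^{t+1}+w_i,\;\theta_i^{t+1}-p\rangle\ge0\quad\text{for all }i, \tag{13}$$

then

$$E_{t+1}(p,w)\le E_t(p,w)-(2-\beta)\sum_i\|e_i^t\|^2. \tag{14}$$

Drop the superscript $t$ and write $a=\theta-p$ and $b_i=v_i-w_i$, so that $\sum_ib_i=0$. Condition (13) reads $\langle e_i+b_i,\,e_i+a\rangle\le0$. Summing over $i$ gives $\sum_i\langle a+b_i,e_i\rangle\le-\sum_i\|e_i\|^2$. By (11),

$$\begin{aligned}E_{t+1}-E_t&=2\sum_i\langle a+b_i,e_i\rangle+\alpha N\|\bar e\|^2+\beta\sum_i\|e_i-\bar e\|^2\\&\le-2\sum_i\|e_i\|^2+\beta\sum_i\|e_i\|^2,\end{aligned}$$

where we used $\alpha\le\beta$ and $N\|\bar e\|^2+\sum_i\|e_i-\bar e\|^2=\sum_i\|e_i\|^2$. This proves (14).

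*Step 1: the iterates are bounded and the steps vanish.* First consider a single starting point, and take $p=\theta^0$ and $w=0$. There are finitely many $C_i$ and they are closed. So there is an $R>0$, independent of $\rho$, such that every $C_i$ within distance $R$ of $p$ contains $p$.

As $\rho\to\infty$, we have $\alpha,\beta\to1$ and $r\to0$. Since $\|\theta_i^1-z_i^0\|\le r$, we get $\theta_i^1\to\theta^0-\lambda_i^0$. Then (10), (6) and (8) give in turn $\theta^1\to\theta^0$, $\lambda_i^1\to0$ and $v_i^1\to0$. Hence, for all large $\rho$, the following holds at $t=1$:

$$\sqrt{2E_t(p,0)}+r\le R. \tag{15}$$

Fix such a $\rho$, and suppose that (15) holds at some $t\ge1$. Because $\sum_iv_i^t=0$,

$$\sum_i\|z_i^t-p\|^2=N\|\theta^t-p\|^2+\sum_i\|v_i^t\|^2\le2E_t(p,0),$$

and therefore $\|\theta_i^{t+1}-p\|\le R$ for every $i$. In the inlier case this forces $p\in C_i$, and (13) follows from (2). In the outlier case the left side of (13) is zero. Thus (14) holds at $t$, and (15) holds at $t+1$.

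By induction, (14) holds for all $t\ge1$. So $(\theta^t,\{v_i^t\})$ is bounded and $e_i^t\to0$.

*Step 2: switching stops.* By (11),

$$\theta_i^{t+2}-\theta_i^{t+1}=e_i^{t+1}-e_i^t+\alpha\bar e^t\to0.$$

A switch between the inlier and outlier cases moves $\theta_i$ by at least $r$, so only finitely many switches occur. Hence, for all large $t$,

$$\theta_i^{t+1}=P_{K_i}(z_i^t), \tag{16}$$

where $K_i$ is either $C_i$ or $\mathbb R^n$ and does not depend on $t$.

*Step 3: the sequence converges.* Let $(\theta^*,\{v_i^*\})$ be a cluster point of $(\theta^t,\{v_i^t\})$, so that $\sum_iv_i^*=0$. Since $e_i^t\to0$, passing to the limit in (16) gives $\theta^*=P_{K_i}(\theta^*-v_i^*)$. Applying (2) to (16) and to this identity yields, for large $t$,

$$\langle z_i^t-\theta_i^{t+1},\,\theta_i^{t+1}-\theta^*\rangle\ge0,\qquad\langle v_i^*,\,\theta_i^{t+1}-\theta^*\rangle\ge0.$$

Their sum is (13) with $(p,w)=(\theta^*,v^*)$. So $E_t(\theta^*,v^*)$ is eventually non-increasing. It tends to zero along a subsequence, and hence along the whole sequence. By (8), $\theta^t$ and all $\theta_i^t$ converge to $\theta^*$, and the $\lambda_i^t$ converge as well.

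The limit is stationary. Minimality in (9) passes to the limit because $g_i$ is lower semicontinuous. The optimality condition (10) passes to the limit by continuity. Finally, $\nabla_{\lambda_i}\mathcal L_\rho=2\rho(\theta_i^*-\theta^*)=0$.

*Uniformity over $B$.* Beyond $\rho>2\mu$, we used only that (15) holds at $t=1$ for some point $p$ and its radius $R=R(p)$. The limits in Step 1 are uniform over $B$ and over the choice of minimizers. So for each $p\in\mathbb R^n$, one threshold serves all starts in $B$ with $\|\theta^0-p\|<R(p)/(2\sqrt N)$. By compactness, finitely many of these balls cover all $\theta^0$ occurring in $B$. Let $\rho_*$ be the largest of their thresholds. ∎

**Remark** Suppose that the $0/0$ points of (1) are counted as outliers instead. This can only increase $g_i$, and it leaves the infimum of (9) unchanged, namely $\min\{1,\operatorname{dist}(z_i^t,C_i)^2/r^2\}$. Every well-defined run under that convention is therefore also a run under ours, and it converges. Its limit is stationary under both conventions unless some residual reads $0/0$ there.

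### 3.4 The algorithm with an increasing penalty

Step 1 shows that a very large fixed penalty keeps the estimate close to $\theta^0$. This supports the practice in [9, Algorithm 1] of starting with a small penalty and increasing it geometrically. The estimate used for the first iteration also covers that schedule.

**Proposition 2** *Let the $C_i$ be closed and convex, and let step $t$ of (4)–(6) use the penalty $\sigma^t\rho_0$, where $\sigma>1$ and $\rho_0>\mu$. From any starting point, $\theta^t$ and all $\theta_i^t$ converge to a common limit.*

**Proof** Put $\eta_t=\sigma^{-t/2}$ and $M_t=1+\|\theta^t\|+\max_i\|\lambda_i^t\|$. At step $t$, the numbers $r$, $\alpha-1$ and $\beta-1$ are $O(\eta_t)$. Hence $\theta_i^{t+1}+\lambda_i^t=\theta^t+O(\eta_tM_t)$. By (10) and (6), both $\theta^{t+1}-\theta^t$ and $\lambda_i^{t+1}$ are $O(\eta_tM_t)$.

It follows that $M_{t+1}\le(1+O(\eta_t))M_t$. Since $\sum_t\eta_t<\infty$, the sequence $M_t$ is bounded. So $\theta^t$ has summable increments, $\lambda_i^t\to0$, and $\theta_i^{t+1}-\theta^t\to0$. ∎

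## 4 Examples

The following examples are not needed for the proof. They show that two stronger readings of [9, Theorem 1] are false, and that the descent argument is unavailable. Both use residuals of the form (1), with $N=2$, $\varepsilon=1$ and $\lambda_i^0=0$.

### 4.1 No monotonicity and no exact termination

Let $n=1$, $\mu>0$, $f_1(\theta)=\|(\theta-1,1)\|$ and $f_2(\theta)=|\theta-1|$. Then $C_1=\{1\}$ and $C_2=[0,2]$. Start at $\theta^0=1$ and let $\rho$ be large.

The first step gives $\theta_1^1=1$ and $\theta_2^1=\beta$. Hence $E_1(1,0)=O(\rho^{-2})$ and $v_1^1-v_2^1=\beta(1-\beta)\ne0$. By Step 1, $|z_i^t-1|=O(1/\rho)$ uniformly in $t$, which is less than $\min\{r,1\}$. So $\theta_1^{t+1}=1$ and $\theta_2^{t+1}=z_2^t$ at every step.

For $t\ge1$, write $u=\theta^t-1$ and $v=v_1^t=-v_2^t$. Then (11) becomes the linear map

$$u^+=u+\tfrac\alpha2(v-u),\qquad v^+=v-\tfrac\beta2(u+v).$$

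Substituting (8) into (3) gives

$$\mathcal L_\rho=\sum_ig_i(\theta_i)+(\rho-\mu)\sum_i\big(\|\theta_i-\theta\|^2+2\langle v_i,\theta_i-\theta\rangle\big).$$

Its value at iterate $t+1$ is therefore $(\rho-\mu)\,q_\rho(u,v)$, where

$$q_\rho(u,v)=(u^+)^2+(u+v-u^+)^2-2v^+(u+v).$$

As $\rho\to\infty$, the linear map tends to a clockwise rotation by $45^\circ$ scaled by $1/\sqrt2$. The quadratic form $q_\rho$ tends to $\frac12(u+v)(3u-v)$, which is negative at all polar angles in $[75^\circ,130^\circ]$. By compactness of the unit circle, for all large $\rho$ the form $q_\rho$ is negative at these angles, and the map is invertible and turns every non-zero vector clockwise by between $40^\circ$ and $50^\circ$.

The orbit is non-zero, so it enters this $55^\circ$ sector infinitely often. The Lagrangian is thus negative infinitely often while converging to $0$. Hence **it increases at infinitely many iterations, for every large $\rho$**, contrary to inequality (19) of [9].

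Also, $u$ changes sign infinitely often, so $\theta^t$ is not eventually constant. The "finite number of steps" in [9, Theorem 1] must therefore be understood through the limit displayed there, as in Theorem 1 above.

### 4.2 No threshold for all starting points

Let $n=2$, with residuals $f_\pm(x,y)=\|(2,x\mp y)\|/(x\pm y)$. The inlier sets

$$C_\pm=\{(x,y):x>0,\ \pm xy\ge1\}$$

are mirror images in the horizontal axis. Fix any $\rho>\mu$, start at $\theta^0=(s_0,0)$ with $s_0>1/r$, and break ties in (9) in favour of the inlier case.

By symmetry, $\theta^t=(s_t,0)$ and the vectors $v_\pm^t$ are mirror images. For $t\ge1$ they sum to zero, so their first coordinates vanish. Since $C_\pm+(1,0)\subseteq C_\pm$, inequality (2) shows that projection onto $C_\pm$ never decreases the first coordinate. Hence (10) gives $s_1\ge\alpha\beta s_0\ge s_0$, and (11) gives $s_{t+1}\ge s_t$ for $t\ge1$.

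Suppose that $\theta^t$ and $\theta_+^t$ had a common limit $\theta^*=(s_*,0)$. Then

$$0<\operatorname{dist}(\theta^*,C_+)\le1/s_*<r.$$

This is impossible, because $\operatorname{dist}(\theta_+^t,C_+)$ is either $0$ or at least $r$ for every $t\ge1$. On these fixed data, every penalty $\rho>\mu$ thus fails for some starting point, and the boundedness of $B$ cannot be dropped from Theorem 1.

## 5 Conclusions

For closed convex inlier sets and a penalty that is large for the given data and starting point, the convergence of AMES follows from one distance inequality and the jump of the 0–1 loss. The argument gives convergence of all variables, including the multipliers, to a feasible stationary point. Like the original theorem, it makes no claim about the size of the final consensus set.
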